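# Max Pooling Hides Features: A Sharp Width–Data–Time Trade-off for Convolutional Autoencoders at Vanishing Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based anomaly detection (RBAD) trains an autoencoder on normal data and flags the inputs that it reconstructs badly. Chen & Liu (2026) explain RBAD using $d$ orthonormal features and a two-layer max-pooling autoencoder with about $cd$ smoothed-ReLU kernels, $c>1$. We determine how much data and training this network needs when the initialization and the noise are sufficiently small, depending on $d$ and the training budget. The auxiliary features are sampled independently conditioned on their total number, with frequencies bounded away from 0 and 1.

Let $\lambda$ be the limiting average of $-\log(1-\text{frequency})$ over these features, and let $\gamma=\lambda/(c-1)$. Suppose that the smaller of the sample size and the rescaled training time is $d^{s+o(1)}$, with $s>0$. If $s<\gamma$, gradient descent misses $d^{1-s/\gamma+o(1)}$ features, and every threshold on the reconstruction error detects a random anomalous patch at asymptotically chance level. If $s>\gamma$, it learns every feature and detection is asymptotically perfect. Without pooling, $\omega(\log d)$ samples and constant rescaled time suffice at the same width.

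## 1 Introduction

RBAD needs anomalies to be reconstructed badly and normal data to be reconstructed well. Chen & Liu (2026) study it through the *cone sets* of the features: a kernel that starts in the cone of a feature is absorbed and learns that feature. They take the number of kernels to be a constant multiple of the number of features, and they regard max pooling as a simplification that leaves the nature of the problem unchanged (their Appendix B).

A kernel can start in the cone of a feature only if that feature is its largest coordinate. With $cd$ kernels, a fraction of about $e^{-c}$ of the features are the largest coordinate of no kernel. An end-to-end guarantee has to account for these features too, which leads to three questions.

- ($Q_1$) *How much data and time are needed to learn all the features at linear width?*
- ($Q_2$) *How much of this cost is due to max pooling?*
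- ($Q_3$) *Is a small reconstruction error per patch enough for detection?*

**Setup.** We keep the network, the smoothed ReLU, the loss and the Gaussian initialization of Chen & Liu, and train by full-batch gradient descent. Each auxiliary feature occurs in a constant fraction of the images, as in their experiments. The initialization scale $\sigma_0$ and the noise are taken sufficiently small after the other parameters are fixed. Time is measured in units proportional to $1/\sigma_0$.

**Theoretical Analysis.** A kernel sees its $r$-th largest coordinate only in images that lack the $r-1$ larger ones. Such images are exponentially rare in $r$. With sample size and time $M$, a kernel therefore sees about $(\log M)/\lambda$ features. Almost $d$ kernels are used up early, so the last features must be found by the $(c-1)d$ spare kernels. Coupon collecting then predicts that about $dM^{-(c-1)/\lambda}$ features stay hidden. We prove that this exponent is correct.

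**Contribution Statement.** In the setting above, we prove the following.

1. The budget needed to learn all features has the sharp exponent $\gamma=\lambda/(c-1)$, in both samples and time (Theorem 1). For the parameter ratios in Chen & Liu's main experiment, $\gamma$ ranges from about 3.5 to 9.
2. Without pooling, any sample size $\omega(\log d)$ and constant time suffice (Theorem 2).
3. Below the threshold, the error per patch decays as $M^{-1/\gamma+o(1)}$, while thresholding detects a random anomalous patch at chance level. Above it, detection succeeds (Theorem 3).

Section 2 gives the setup and Section 3 the results. Section 4 evaluates the exponent, and Section 5 concludes. Related works, limitations and proofs are in the appendices.

## 2 Problem Setup

We write $[n]=\{1,\dots,n\}$. The features $v_1,\dots,v_d$ form an orthonormal basis of $\mathbb R^d$, and all coordinates refer to this basis. An image is an array $z=(x_1,\dots,x_P)$ of patches in $\mathbb R^d$. *With high probability* (w.h.p.) means with probability tending to 1 as $d\to\infty$, over the training sample and the initialization.

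### 2.1 Data Distribution

The normal features $v_1,v_2$ occur in every image. The other features are auxiliary.

**Assumption 2.1 (Normal data).** Fix $\kappa\in(0,1/2]$. Let $b_3,\dots,b_d\in[\kappa,1-\kappa]$ have sum $P-2$, and suppose that
$$\frac1d\sum_{k\ge3}\lambda_k\to\lambda,\qquad \lambda_k:=\log\frac1{1-b_k}.$$
The feature set $S$ of an image contains 1 and 2. It contains each $k\ge3$ independently with probability $b_k$, conditioned on $|S|=P$. The patches are $v_k+\rho_k$ for $k\in S$, in any order, with arbitrary noise satisfying $\|\rho_k\|\le\varepsilon$.

Feature $k\ge3$ has frequency $b_k+o(1)$, by Lemma D.1. Equal weights give a uniformly random set of $P-2$ auxiliary features.

### 2.2 Network Structure

The network has kernels $w_1,\dots,w_C\in\mathbb R^d$, where $C/d\to c>1$. It reconstructs patch $i$ as
$$\phi^{(i)}(z)=\sum_{j\in[C]}\delta(i,j)\,\sigma(\langle w_j,x_i\rangle)\,w_j .$$
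Max pooling sets $\delta(i,j)=1$ for one patch $i$ maximizing $\sigma(\langle w_j,x_i\rangle)$, and $\delta(i,j)=0$ for the others. We say that kernel $j$ *selects* that patch. The network *without pooling* has $\delta\equiv1$.

For a fixed $c_0\in(0,1/4]$, the smoothed ReLU is
$$\sigma(h)=\begin{cases}0,&h\le0,\\ h^2/(2c_0),&0<h\le c_0,\\ h-\nu,&h>c_0,\end{cases}\qquad \sigma'(h)=\min\{h_+/c_0,1\}.$$
We allow any fixed $\nu\in[0,c_0/2]$. This covers the formula printed by Chen & Liu ($\nu=0$) and its continuous version ($\nu=c_0/2$). Let $a_*\in[1,1.07]$ solve $a_*\sigma(a_*)=1$.

### 2.3 Training Paradigm

The loss is $\ell(z)=\sum_i\|x_i-\phi^{(i)}(z)\|^2$. We draw $N$ independent images, with feature sets $S_1,\dots,S_N$. We initialize $w^0_{jk}=\sigma_0g_{jk}$, where the $g_{jk}$ are independent standard Gaussians. With residuals $\Delta_{n,i}=x_{n,i}-\phi^{(i)}(z_n)$, gradient descent is
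$$w_j^{t+1}=w_j^t+\frac{2\eta_t}N\sum_{n,i}\delta_n(i,j)\,F(w_j^t,x_{n,i},\Delta_{n,i}),\tag{1}$$
$$F(w,x,\Delta)=\sigma(\langle w,x\rangle)\Delta+\sigma'(\langle w,x\rangle)\langle\Delta,w\rangle x .$$

The step sizes $\eta_t\in[0,1]$ do not depend on $\sigma_0$, have infinite sum, and are eventually at most $1/10$. Constant steps up to $1/10$ and Chen & Liu's schedule $0.2/t$ both qualify.

Step $t$ occurs at *time* $(3\sigma_0/c_0)\sum_{i<t}\eta_i$. We write $w_j(\tau)$ for the last iterate up to time $\tau$, and we stop training at a deterministic time $T>0$. Feature $k$ is *missed* if $\max_j\langle w_j(T),v_k\rangle<1/2$.

A statement holds *at vanishing initialization* if there are numbers $\bar\sigma_d>0$ such that it holds whenever $0<\sigma_0\le\bar\sigma_d$ and $\varepsilon\le\bar\sigma_d$. These numbers may depend on all the deterministic parameters, including $N$ and $T$.

**Assumption 2.2 (Budget).** The budget $M=\min\{N,T\}$ satisfies $\log M/\log d\to s\in(0,\infty)$.

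The larger of $N$ and $T$ may grow arbitrarily fast with $d$.

## 3 Theoretical Analysis

Proposition 3.1 reduces training to a piecewise linear process. Lemmas 3.1 and 3.2 show how many features a kernel can see and how many kernels remain available. Theorem 1 combines these facts, Theorem 2 treats the network without pooling, and Theorem 3 gives the consequences for detection. All proofs are in Appendix C.

### 3.1 Training Phase

Let $\hat p(B)$ be the fraction of training images with $S_n\cap B=\emptyset$. Let $\hat p(k,B)$ be the fraction with both $S_n\cap B=\emptyset$ and $k\in S_n$.

**Definition 3.1 (Race).** Initially all kernels are *free* and all features are *unlearned*. Set $y_{jk}(0)=1/g_{jk}$ if $g_{jk}>0$, and $y_{jk}\equiv\infty$ otherwise. Feature $l$ is *ahead of* $k$ in kernel $j$ if $y_{jl}<y_{jk}$. While $j$ is free and $k$ is unlearned, a finite coordinate moves according to
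$$\dot y_{jk}=-\hat p\big(k,\{l:y_{jl}<y_{jk}\}\big).\tag{2}$$
Otherwise it stays still. When $y_{jk}$ reaches zero, $j$ is *matched* to $k$: the kernel ceases to be free and the feature is learned. Without pooling, the right side of (2) is $-\hat p(k,\emptyset)$.

Let $U(\tau)$ be the set of unlearned features and $J(\tau)$ the set of free kernels. Then $|J(\tau)|=C-d+|U(\tau)|$.

**Proposition 3.1.** *Fix $d,C,N,T$ and the sets $S_n$. With or without pooling, the following hold for almost every $g$.*

1. *The race is well defined, no two matches are simultaneous, and none occurs at time $T$.*
2. *As $(\sigma_0,\varepsilon)\to0$, we have $w_j(T)\to a_*v_k$ if $j$ is matched to $k$ by time $T$, and $w_j(T)\to0$ if $j\in J(T)$.*

For the next two lemmas, we use max pooling and Assumptions 2.1 and 2.2. Rank the features of kernel $j$ by decreasing $g_{jk}$. Let $B_j(r)$ be the first $r$ features, and let $Y_j(r)$ be the initial $y$-value of the $r$-th. Put
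$$L=\lceil (s+3)\kappa^{-1}\log d\rceil,\qquad r(x)=\lceil 2x\kappa^{-1}\log d\rceil .$$

**Definition 3.2 (Depth).** Let $\Gamma_j=\min_{r\le L}\big(Y_j(r+1)-Y_j(r)\big)$. The *depth* of kernel $j$ is
$$R_j(\tau)=\min\{r\in[L]:\ \tau\,\hat p(B_j(r))<\Gamma_j\}.$$
Set $R_j(\tau)=d$ if there is no such $r$ or if $Y_j(L+1)=\infty$. Let $\mathcal F_\tau$ be the information given by the sets $S_n$, the sorted initial values of every kernel, and the first $R_j(\tau)$ labels in each ranking.

The depth is nondecreasing in time. The next lemma shows that features below it have no influence on the matches.

**Lemma 3.1.**

1. *If $R_j(\tau)\le r\le L$, then $y_{jk}>Y_j(r)$ throughout $[0,\tau]$ for all $k\notin B_j(r)$.*
2. *The matches up to time $\tau$ are determined by $\mathcal F_\tau$. Given $\mathcal F_\tau$, the remaining labels of each kernel are in uniformly random order, independently across kernels.*
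3. *Fix $0<x\le s/2$ and $0<\xi<1$. W.h.p.,*
   - *(a) all kernels have $R_j(T)\le L$;*
   - *(b) all but $d^{1-x/3}$ kernels have $R_j(d^x)\le r(x)$;*
   - *(c) all but $o(d)$ kernels have $R_j(T)\le\lceil(s/\lambda+\xi)\log d\rceil$.*

**Lemma 3.2.** *For every fixed $x_0>0$, w.h.p. $|U(d^{x_0})|=O(d/\log^2d)$.*

Most features are thus learned early. Our main theorem counts those that remain.

**Theorem 1.** *Consider the max-pooling network under Assumptions 2.1 and 2.2, and let*
$$\gamma=\frac{\lambda}{c-1}.$$
*At vanishing initialization, the following hold w.h.p.*

1. *If $s<\gamma$, the number of missed features is $d^{1-s/\gamma+o(1)}$.*
2. *If $s>\gamma$, no feature is missed.*

**Remark 3.1 (*Interpretation*).** For a budget $d^s$, the critical width is $(1+\lambda/s)d$. Extra time cannot replace missing data, and extra data cannot replace missing time. The obstacle lies in the optimization. The $d$ kernels $a_*v_k$ reconstruct all noiseless normal images exactly, and each missed feature occurs in a constant fraction of the training images.

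**Theorem 2.** *Consider the network without pooling under Assumption 2.1, with any $c>1$. Suppose that $N/\log d\to\infty$ and $T\ge8/\kappa^2$. At vanishing initialization, w.h.p. no feature is missed.*

### 3.2 Reconstruction Phase

Let $z$ be a fresh normal image. As in Chen & Liu, a *non-semantic anomaly* $z_a$ is obtained by replacing one patch of $z$ with an independent uniform unit vector $x_a$. Write $\mathbf P_{\rm test}$ and $\mathbf E_{\rm test}$ for probability and expectation over these test inputs.

**Theorem 3.** *At vanishing initialization, the following hold w.h.p.*

1. *In the setting of Theorem 1 with $s<\gamma$,*
$$\frac{\mathbf E_{\rm test}\,\ell(z)}{P}=M^{-1/\gamma+o(1)},\qquad \sup_{\theta\in\mathbb R}\Big|\mathbf P_{\rm test}[\ell(z_a)>\theta]-\mathbf P_{\rm test}[\ell(z)>\theta]\Big|=o(1).$$
2. *In the setting of Theorem 1 with $s>\gamma$, and in the setting of Theorem 2,*
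$$\mathbf P_{\rm test}[\ell(z)>1/2]+\mathbf P_{\rm test}[\ell(z_a)\le1/2]=o(1).$$

**Remark 3.2 (*A scaling law without detection*).** The loss follows a power law even when all auxiliary features are equally frequent, and its exponent $(c-1)/\lambda$ is proportional to the spare width. Along this curve, however, the number of missed features in a normal image fluctuates by more than the unit error of an anomalous patch. A steadily falling loss therefore does not certify a working detector.

## 4 Numerical Illustration

The main synthetic experiment of Chen & Liu has $c=1.2$ and equal weights, so $\lambda=\log\frac{d}{d-P}$. Keeping its ratios fixed as $d$ grows gives the following exponents. They are evaluations of our formula, and we report no experiments.

| $d/P$ | Critical budget exponent $\gamma$ | Loss exponent $1/\gamma$ |
|---|---|---|
| 2 | 3.47 | 0.29 |
| 1.5 | 5.49 | 0.18 |
| 1.2 | 8.96 | 0.11 |

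## 5 Conclusion

For the model of Section 2 at vanishing initialization, the three questions have these answers.

($A_1$) *The critical sample size and the critical training time both have exponent $\lambda/(c-1)$.*

($A_2$) *The entire polynomial cost is due to max pooling.*

($A_3$) *No. Below the critical exponent, the error per patch vanishes polynomially while threshold detection stays at chance level.*

## A Related Works

### A.1 RBAD and max pooling

The closest work is Chen & Liu (2026), from which we take the model and the idea of an absorbing cone (Lemma C.1). Their absorption theorem assumes nonempty initial cone sets. Our results do not contradict that conditional statement. They limit its extension to a guarantee for all features.

The pooling rule is the spatial winner-take-all rule of Makhzani & Frey (2015). Brutzkus & Globerson (2020) analyze a supervised max-pooling network on orthogonal patterns. They use more than $8d^3$ filters, so many filters rank the relevant pattern first at initialization. Our threshold comes from features that are ranked low by every available kernel.

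### A.2 Feature learning

The patch model and smoothed activation come from Allen-Zhu & Li (2023). Vanishing-initialization limits are studied by Boursier et al. (2022), Pesme & Flammarion (2023) and Kunin et al. (2025). Our race is a limit of this type, for an update that is discontinuous at pooling ties.

The removal of a learned feature from the residual is the deflation effect of Ge et al. (2021). Ren et al. (2025) combine deflation with a greedy matching of neurons to features. They use logarithmic over-parameterization and obtain scaling exponents from a power law in the target. Şimşek et al. (2025) use coupon collecting to show that about $k\log k$ neurons learn $k$ orthogonal directions under a correlation loss. Here the width is linear, and the number of coupons per kernel depends on the data and the training time. Revealing random rankings only as needed is the method of deferred decisions (Knuth, 1976).

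Power laws in training time that do not require power-law data are reported by Z. J. Chen et al. (2026) and Liu et al. (2026). Their mechanisms are superposition and softmax, and they emphasize universal exponents. Our exponent varies with the width.

## B Limitations

We do not quantify $\bar\sigma_d$, so the theorems do not certify the behavior at a given scale such as $\sigma_0=10^{-3}$. The horizon $T$ is fixed before $\sigma_0\to0$, and we make no claim about time scales of larger order than $1/\sigma_0$.

The proofs use the quadratic part of the activation. They do not cover plain ReLU, momentum, weight decay, semantic anomalies, or the boundary case $s=\gamma$. The lower bound concerns this training algorithm and is not information-theoretic.

## C Complete Proofs

### C.1 Proof of Proposition 3.1

In this subsection, constants may depend on the fixed objects $d,C,N,T,g$. They do not depend on $\sigma_0$, $\varepsilon$, or the small parameters $\zeta,\omega$ below.

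**Proof of part 1.** Almost surely, the $m$ finite numbers $y_{jk}(0)$ are linearly independent over $\mathbb Q$. Let $\mathcal V$ be their rational span. An *event* is a match or a meeting of two finite coordinates of a free kernel. Between events, all velocities are constant and rational. For this argument only, let a matched coordinate continue below zero at unit speed.

If $k$ meets $l$ from behind, then $k$ was strictly faster. Exchanging their order cannot slow $k$ down or speed $l$ up, so they cross. Thus, after either kind of event, the linear form that vanished at the event changes at a nonzero rational rate.

We claim that at each event time $\tau$, the $m+1$ numbers $\tau,y_{jk}(\tau)$ span $\mathcal V$. They belong to $\mathcal V$ by induction. Conversely, the time since the previous event is a rational multiple of the current value of that event's linear form. For the first event, the elapsed time is $\tau$ itself. Hence the previous time and state are rational combinations of the current ones, which proves the claim.

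These $m+1$ numbers therefore satisfy only one rational relation up to scaling. So events occur one at a time, and the construction can continue.

At a crossing, the faster coordinate gains some speed $\alpha\ge0$. The slower one loses $\alpha$ or stays at speed zero. If $\alpha>0$, the sum of squared speeds strictly increases. There are finitely many velocity vectors and at most $d$ matches, and a pair meets at most once while the velocity is constant. Hence there are finitely many events.

Each event time is a nonzero rational combination of the $y_{jk}(0)$, so almost surely none equals $T$. ∎

For part 2, we use $\sigma(h)=O(h^2)$ and $\sigma'(h)=O(|h|)$. While all kernels have norm at most 2, these bounds give
$$\|w_j^{t+1}-w_j^t\|=O(\eta_t\|w_j^t\|^2).\tag{C.1}$$

**Lemma C.1 (Absorption).** *Let $\zeta>0$ be sufficiently small and $\varepsilon\le\zeta^2$. Let $A$ be a set of kernels assigned distinct features $k(j)$, each occurring in the sample. Suppose that at some step every $j\in A$ satisfies*
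$$w_j=a_jv_{k(j)}+w_j^\perp,\qquad w_j^\perp\perp v_{k(j)},\qquad 0<a_j\le a_*+\zeta,\qquad\|w_j^\perp\|\le\zeta a_j.\tag{C.2}$$
*As long as $\eta_t\le1/10$ and the kernels outside $A$ have norm at most $\zeta$, each update preserves (C.2). Each update also preserves the inequality $|a_j-a_*|\le\zeta$. This inequality holds once the step sizes used have sum $O(1/a_j^{\rm start}+1/\zeta)$.*

*Proof.* Fix $j\in A$ and drop its index. Put $k=k(j)$ and $h=\langle w,x\rangle$.

On a patch with a different feature, $h=O(\zeta a)$. The residual is bounded and its $k$-th coordinate is $O(\zeta)$, so $\langle\Delta,w\rangle=O(\zeta a)$. Hence $F=O(\zeta^2a^2)$ on such a patch.

A patch with feature $k$ is always selected by $j$, and there $h=a(1+O(\zeta^2))$. The other kernels contribute $O(\zeta^2)$ to its reconstruction. Thus $\Delta=v_k-\sigma(h)w+O(\zeta^2)$, which gives
$$F=fv_k-\sigma(h)^2w^\perp+O(\zeta^2a^2),\qquad f=\big(\sigma(h)+a\sigma'(h)\big)\big(1-a\sigma(h)\big).$$
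Let $p\ge1/N$ be the sample frequency of $k$. Let $\bar f$ and $\bar q$ be the averages of $f$ and $\sigma(h)^2$ over the patches with feature $k$. Marking updated values with a plus sign, we have
$$a^+=a+2\eta p\big(\bar f+O(\zeta^2a^2)\big),\qquad \|w^{\perp,+}\|\le(1-2\eta p\bar q)\zeta a+O(\eta\zeta^2a^2).\tag{C.3}$$

*Case $a\le1/2$.* Here $0.9a^2\le\sigma(h)\le h$, so $a^2/2\le f\le3a$. Therefore
$$a+\eta pa^2/2\le a^+\le2a .$$
The gain $\zeta(a^+-a)$ dominates the last error in (C.3), so (C.2) persists. Also $1/a-1/a^+\ge\eta p/4$, which bounds the duration of this case.

*Case $a>1/2$.* The activation is affine near $h$, so
$$\bar f=\mu\,(a_*-a)+O(\zeta^2),\qquad \mu=(2a-\nu)(a+a_*-\nu)\in[1,5].$$
It follows that
$$a^+-a_*=(1-2\eta p\mu)(a-a_*)+O(\eta\zeta^2),\qquad 0\le1-2\eta p\mu\le1-2\eta p .$$
For small $\zeta$, the error is at most $\eta p\zeta$ in absolute value. Hence $a^+\le a_*+\zeta$. The distance $|a-a_*|$ falls by at least $\eta p\zeta$ while it exceeds $\zeta$, and afterwards stays at most $\zeta$. In particular, $a^+>1/2$.

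Finally, $a^+-a\ge-O(\eta\zeta)$ and $\bar q\ge1/9$. The contraction $2\eta p\bar q\zeta a$ in (C.3) therefore dominates all terms of order $\eta\zeta^2$, so $\|w^{\perp,+}\|\le\zeta a^+$. ∎

**Proof of part 2.** Take any sequence $(\sigma_0,\varepsilon)\to0$, with any admissible noise. For a free kernel, put $u_{jk}=1/y_{jk}$ if $g_{jk}>0$, and $u_{jk}=g_{jk}$ otherwise. We show that at every time that is not a matching time,
$$w_j/\sigma_0\to u_j\ \text{ for free }j,\qquad w_j\to a_*v_k\ \text{ for }j\text{ matched to }k.\tag{C.4}$$
This holds at time zero.

*Step 1: the limiting equation.* Consider a compact interval without matches, on which free kernels are $O(\sigma_0)$ and matched kernels converge uniformly. By (C.1) and Arzelà–Ascoli, every subsequence has a further subsequence along which the free $w_j/\sigma_0$ converge uniformly to Lipschitz functions $\hat u_j$.

The residual is $o(1)$ on a patch with a learned feature, so there $F=o(\sigma_0^2)$ for a free kernel. On a patch with an unlearned feature $k$, the residual is $v_k+o(1)$ and
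$$F=\frac3{2c_0}(w_{jk})_+^2v_k+o(\sigma_0^2).$$
Consequently, negative coordinates and coordinates of learned features are constant in the limit. For any other coordinate, $1/\hat u_{jk}$ decreases at a speed between
$$\hat p\big(k,\{l\ne k:\hat u_{jl}\ge\hat u_{jk}\}\big)\quad\text{and}\quad\hat p\big(k,\{l:\hat u_{jl}>\hat u_{jk}\}\big).$$
Without pooling, the speed is $\hat p(k,\emptyset)$.

Away from ties, this is the race equation. Near a crossing of the race, the overtaking coordinate has at least its former speed and the overtaken one has at most its former speed. They therefore separate immediately in the new order. Thus $\hat u=u$ on the whole interval if they agree at its left endpoint.

*Step 2: between matches.* Suppose that (C.4) holds at the left endpoint of a compact interval without matches. Stop the iteration if a free kernel's norm exceeds $\sigma_0(1+\max\|u_j\|)$, where the maximum is over the interval and the free kernels.

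Up to this stop, Lemma C.1 with arbitrarily small fixed $\zeta$ gives uniform convergence of the matched kernels. Its step-size condition holds because any positive time corresponds to a step index tending to infinity. Step 1 then shows that, far enough along the sequence, the stop does not occur. Hence (C.4) holds on the interval.

*Step 3: across a match.* Let $j_*$ be matched to $k_*$ at time $\tau_*$. Apart from $u_{j_*k_*}$, the coordinates of the free kernels have total Euclidean norm at most some $K\ge1$ before $\tau_*$. Speeds are at most 1, so $u_{j_*k_*}(\tau_*-\omega)\ge1/\omega$ for small $\omega>0$.

Far enough along the sequence, Lemma C.1 therefore applies at time $\tau_*-\omega$ with $\zeta=2K\omega$. Here $A$ consists of $j_*$ and the previously matched kernels. Apply the lemma and (C.1) together, one step at a time. The other kernels stay below $2K\sigma_0$ in norm until time $\tau_*+\omega_0$, for some $\omega_0>0$ independent of small $\omega$.

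The kernels in $A$ come within $O(\omega)$ of their targets after time
$$O\big(\sigma_0(\omega/\sigma_0+1/\zeta)\big)=O(\omega)+o(1).$$
Since $\omega$ is arbitrary, they converge uniformly on compact subsets of $(\tau_*,\tau_*+\omega_0]$.

By (C.1), every subsequential limit of the other rescaled kernels is continuous at $\tau_*$, where it agrees with $u$. There is no tie at $\tau_*$, so by Step 1 the limit follows the race just after $\tau_*$. Induction over the matches proves (C.4). ∎

We now choose $\bar\sigma_d\le d^{-3}$. By part 2 and dominated convergence, it can be taken so small that
$$\text{with probability at least }1-1/d,\text{ every }w_j(T)\text{ is within }d^{-3}\text{ of its limit.}\tag{C.5}$$
On this event, the set of missed features is $U(T)$. It remains to analyze the race. From now on, constants do not depend on $d$.

### C.2 Proof of Lemma 3.1

Put $\Lambda(B)=\sum_{k\in B}\lambda_k$, with $\lambda_1=\lambda_2=\infty$. For auxiliary features, $\kappa\le\lambda_k\le1/\kappa$. The following events hold w.h.p.

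- ($E_1$) In every kernel, the largest $L+1$ values $g_{jk}$ lie in $[1,\sqrt{6\log d}]$.
- ($E_2$) Every feature belongs to at most $6cL$ of the sets $B_j(L)$.
- ($E_3$) If $|B|\le L$, $k\notin B$ and $Ne^{-\Lambda(B)}\ge\log^3d$, then $\hat p(k,B)\ge\frac\kappa2e^{-\Lambda(B)}$.

Gaussian and binomial tail bounds give $E_1$. Each count in $E_2$ is $\mathrm{Bin}(C,L/d)$, and exceeds $6cL$ with probability at most $2^{-6cL}=o(1/d)$. For $E_3$, Lemma D.1 and the Chernoff bound give failure probability $e^{-\Omega(\log^3d)}$ for each of $e^{O(\log^2d)}$ pairs $(k,B)$.

**Part 1.** A feature outside $B_j(r)$ starts at or above $Y_j(r)+\Gamma_j$. While it is above $Y_j(r)$, all of $B_j(r)$ is ahead of it, because coordinates never increase. Its speed is then at most $\hat p(B_j(r))<\Gamma_j/\tau$. So it cannot reach $Y_j(r)$ by time $\tau$.

**Part 2.** By part 1, until time $\tau$ a feature outside $B_j(R_j(\tau))$ neither reaches zero in kernel $j$ nor gets ahead of a member of that set. Deleting these coordinates leaves the rest of the race unchanged, and the remaining race is determined by $\mathcal F_\tau$.

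Given the sample sets and the sorted values, the rankings are independent uniform permutations. Each $R_j(\tau)$ is a stopping time for reading the $j$-th permutation from the top. The unread labels therefore remain in independent uniform orders.

**Part 3.** For $r\le L$ and $h>0$, we claim that
$$\mathbf P\big[E_1,\ \Lambda(B_j(r))\ge h,\ R_j(\tau)>r\big]=O(\log^4d)\big(\min\{N,\tau\}e^{-h}\big)^{1/2}.\tag{C.6}$$
We may assume that $\min\{N,\tau\}e^{-h}\le1$. The event implies $\tau\hat p(B_j(r))\ge\Gamma_j>0$. Given a ranking with $\Lambda(B_j(r))\ge h$, Lemma D.1 gives $\mathbf E\,\hat p(B_j(r))\le2e^{-h}$. Hence $\hat p(B_j(r))>0$ has probability at most $2Ne^{-h}$. This proves (C.6) when $N\le\tau$.

Otherwise, put $\alpha=(\tau e^{-h})^{1/2}$. Markov's inequality bounds the probability of $\tau\hat p(B_j(r))\ge\alpha$ by $2\alpha$. It remains to bound $\mathbf P[E_1,\Gamma_j\le\alpha]$.

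On that event, the $i$-th and $(i+1)$-st largest Gaussian values differ by at most $6\alpha\log d$, for some $i\le L$. Condition on the latter value being $g\in[1,\sqrt{6\log d}]$. The $i$ larger values are independent Gaussians conditioned to exceed $g$. Their density is at most $g+1/g$, by the Mills ratio bound. Union bounds over these values and over $i$ give probability $O(L^2\alpha\log^{3/2}d)$. This proves (C.6).

For (a), take $r=L$ and $h=\kappa L$. The bound is at most $d^{-3/2+o(1)}$ per kernel, so a union bound applies.

For (b), take $r=r(x)$ and $h=2x\log d$. The bound is at most $d^{-x/2+o(1)}$, and Markov's inequality bounds the number of exceptions.

For (c), take $r=\lceil(s/\lambda+\xi)\log d\rceil$ and $h=(s+\lambda\xi/2)\log d$. Chebyshev's inequality for sampling without replacement gives $\Lambda(B_j(r))\ge h$ with probability $1-o(1)$. Each kernel is thus an exception with probability $o(1)$, and Markov's inequality applies again. ∎

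### C.3 Proof of Lemma 3.2

Put $H=7/\kappa^2$ and $\vartheta=(c-1)/(16cH)$. Fix $x>0$ with $2Hx\le s$, and consider the window from $\tau_1=d^x$ to $\tau_2=d^{Hx}$. Let $D$ be the set of features learned in this window, and let $W=U(\tau_2)$. We show that w.h.p.
$$|D|\le\vartheta d\quad\Longrightarrow\quad|W|=O\left(\frac{|D|+d/\log^2d}{\sqrt{\log d}}\right).\tag{C.7}$$
Write $r=r(x)$ and $r'=r(Hx)$. For large $d$, we have $3r\le r'\le\min\{Hr+1,L\}$.

*Step 1: exceptional kernels.* Let $X$ consist of the kernels $j$ with at least one of these properties:

1. $R_j(\tau_1)>r$ or $R_j(\tau_2)>r'$;
2. $B_j(L)$ contains a normal feature;
3. $j$ is matched during the window;
4. $B_j(r')$ contains more than $r$ members of $D$.

By Lemma 3.1 and $E_2$, the first three classes have sizes at most $d^{1-\Omega(1)}$, $12cL$ and $|D|$.

For the fourth class, note that a given feature belongs to more than $2cr'$ of the sets $B_j(r')$ with probability $d^{-\Omega(1)}$, by the Chernoff bound. W.h.p. there are at most $d^{1-\Omega(1)}$ such features. By $E_2$, the number of pairs $(j,k)$ with $k\in D\cap B_j(r')$ is then at most $2cr'|D|+d^{1-\Omega(1)}$. Dividing by $r$ bounds the fourth class. Altogether,
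$$|X|\le4cH|D|+d/\log^2d.\tag{C.8}$$

*Step 2: if $j\in J(\tau_1)\setminus X$, then $B_j(2r)\cap W=\emptyset$.* Suppose otherwise. Then $\min_{k\in W}y_{jk}\le Y_j(2r)\le1$ throughout the window. A feature ahead of the minimizer is of one of two kinds.

- It was learned by time $\tau_1$. It has not moved since, so Lemma 3.1(1) at time $\tau_1$ places it in $B_j(2r)$.
- It belongs to $D$. Lemma 3.1(1) at time $\tau_2$ places it in $B_j(r')$.

So at most $3r$ features are ahead of the minimizer, and all are auxiliary. By $E_3$, the minimum decreases at speed at least
$$\tfrac\kappa2e^{-3r/\kappa}=\Omega(d^{-6x/\kappa^2}).$$
The window has length $(1-o(1))d^{7x/\kappa^2}$, so the minimum reaches zero. This contradicts the definition of $W$.

*Step 3: a union bound.* Condition on $\mathcal F_{\tau_1}$. Take an integer $n\in[d/\log^2d,\,(c-1)d/2]$ and put $m=\lceil n/\sqrt{\log d}\rceil$. Fix a set $W'$ of $m$ features and a set $X'$ of $n$ kernels that contains all $j$ with $R_j(\tau_1)>r$.

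There are at least $C-d-n$ kernels in $J(\tau_1)\setminus X'$. Each has at least $r$ unread labels among its first $2r$. By Lemma 3.1(2), the probability that all their sets $B_j(2r)$ avoid $W'$ is at most
$$(1-m/d)^{r(C-d-n)}=e^{-\Omega(n\sqrt{\log d})}.$$
There are at most $\binom Cn\binom dm=e^{O(n\log\log d)}$ choices of $(X',W')$. Summing over $n$, w.h.p. no such pair has this avoidance property.

If $|D|\le\vartheta d$, then (C.8) lets us enlarge $X$ to size $n=\lceil4cH|D|+d/\log^2d\rceil$, which is in the allowed range. Step 2 then forces $|W|<m$. This proves (C.7).

*Step 4: iteration.* Take $\lceil1/\vartheta\rceil+3$ consecutive windows of the above form, the last ending at $d^{\min\{x_0,s/2\}}$. One of the first $\lceil1/\vartheta\rceil$ has $|D|\le\vartheta d$. After it, $|U|=O(d/\sqrt{\log d})$.

In every later window, $|D|$ is at most the number of features unlearned at its start. Three more applications of (C.7) give $|U|=O(d/\log^2d)$. ∎

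### C.4 Proof of Theorem 1

Fix a small $\xi>0$. Put $\tau_0=d^{\kappa\xi/2}<T$ and $r_0=\lceil\xi\log d\rceil$. By Lemmas 3.1 and 3.2, w.h.p.
$$|U(\tau_0)|=O(d/\log^2d),\qquad|J(\tau_0)|=(c-1+o(1))d,\tag{C.9}$$
and all but $o(d)$ kernels have $R_j(\tau_0)\le r_0$. Constants in the terms $O(\xi)$ below do not depend on $\xi$.

**Lower bound.** Let $s<\gamma$. Given the sample sets and the sorted values, read labels one at a time as follows. First read every ranking to depth $R_j(\tau_0)$. This determines $J(\tau_0)$. Then continue the rankings of the kernels in $J(\tau_0)$ to depth $R_j(T)$. Abort if some depth exceeds $L$, which has probability $o(1)$.

By Lemma 3.1(1), every feature learned by time $T$ has been read. By Lemma 3.1(3) and (C.9), w.h.p. the number of labels read is at most
$$Cr_0+|J(\tau_0)|\,\lceil(s/\lambda+\xi)\log d\rceil+o(d)L=\big(s/\gamma+O(\xi)\big)d\log d.\tag{C.10}$$

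Each new label is uniform among at least $d-L$ possibilities. When $i$ features have never been read, the next label is one of them with probability at most $i/(d-L)$.

Fix $\alpha\in(0,1)$ and put $m=\lceil d^{1-\alpha}\rceil$. The number of labels needed to leave only $m$ unread features stochastically dominates a sum of independent geometric variables with parameters $i/(d-L)$, for $m<i\le d-L$. This sum has mean $(\alpha+o(1))d\log d$ and variance $O(d^2)$.

Choose $\alpha=s/\gamma+O(\xi)<1$ so that it exceeds the coefficient in (C.10) by at least $\xi$. By Chebyshev's inequality, w.h.p.
$$|U(T)|\ge d^{1-s/\gamma-O(\xi)}.\tag{C.11}$$

**Upper bound.** Put $V=U(\tau_0)\cup\{1,2\}$. Call a kernel $j\in J(\tau_0)$ *clean* if $R_j(\tau_0)\le r_0$ and $B_j(R_j(\tau_0))\cap V=\emptyset$. By $E_2$, the second condition excludes at most $6cL|V|=o(d)$ further kernels. So w.h.p. there are $(c-1+o(1))d$ clean kernels. Condition on an outcome of $\mathcal F_{\tau_0}$ for which this count and (C.9) hold.

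Let $r_1=\lfloor(s-2\xi/\kappa)\lambda^{-1}\log d\rfloor$, which exceeds $r_0$ for small $\xi$. A clean kernel $j$ *serves* a feature $k\in U(\tau_0)$ if

- $k$ has some rank $i\in(r_0,r_1]$ in kernel $j$,
- $B_j(L)\cap V=\{k\}$, and
- $\Lambda(B_j(i-1))\le(s-\xi)\log d$.

Suppose that $E_1$, $E_3$ and the bound in Lemma 3.1(3a) hold. We show that every served feature $k$ is learned by time $T$. At time $\tau_0$, the features ahead of $k$ in kernel $j$ lie in $B_j(i-1)$, by Lemma 3.1(1). All members of $B_j(L)$ other than $k$ are already learned and no longer move. Features outside $B_j(L)$ remain above $Y_j(L)$ until time $T$.

Hence nothing overtakes $k$, and $j$ cannot be matched to another feature. Until $k$ is learned, the coordinate $y_{jk}\le1$ decreases at speed at least $\frac\kappa2d^{-s+\xi}$, by $E_3$. Since $T-\tau_0\ge d^{s-o(1)}$, feature $k$ is learned by time $T$.

Next we bound the conditional probability that a clean kernel $j$ serves $k$. Feature $k$ has each rank $i\in(r_0,r_1]$ with probability at least $1/d$. Given its rank, the second condition fails with probability $O(L|V|/d)=o(1)$.

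Given the first two conditions, the unread labels before rank $i$ are a uniform sample from the unread features outside $V$. The average of $\lambda_l$ over those features is $\lambda+o(1)$, since only $o(d)$ features are excluded. By Chebyshev's inequality, with probability $1-o(1)$,
$$\Lambda(B_j(i-1))\le r_0/\kappa+(\lambda+o(1))r_1\le(s-\xi)\log d .$$
These estimates are uniform in $j,k,i$. So $j$ serves $k$ with probability at least $(1-o(1))(r_1-r_0)/d$, independently across clean kernels.

The conditional expected number of unserved features in $U(\tau_0)$ is therefore at most
$$d\exp\big(-(c-1-o(1))(r_1-r_0)\big)=d^{1-s/\gamma+O(\xi)}.$$
By Markov's inequality, w.h.p.
$$|U(T)|\le d^{1-s/\gamma+O(\xi)}.\tag{C.12}$$

If $s>\gamma$, this bound is below 1 for small $\xi$. If $s<\gamma$, let $\xi\to0$ in (C.11) and (C.12). Finally, (C.5) transfers both conclusions to gradient descent. ∎

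### C.5 Proof of Theorem 2

By Lemma D.1 and the Chernoff bound, w.h.p. all speeds $\hat p(k,\emptyset)$ lie in $[\kappa/2,1]$. Condition on such a sample, and put $\tau_1=2/\kappa$.

Every pair $(j,k)\in J(\tau_1)\times U(\tau_1)$ has $g_{jk}<1$, since otherwise $y_{jk}$ would have reached zero. Also $|J(\tau_1)|\ge C-d$. Hence
$$\mathbf P[|U(\tau_1)|\ge m]\le2^Cd^m(0.85)^{m(C-d)}=o(1)$$
for a sufficiently large constant $m$.

An entry $g_{jk}<\kappa/2$ cannot cause a match by time $\tau_1$, and without pooling it affects no other speed. Reveal all entries that are at least $\kappa/2$. This determines $J(\tau_1)$ and $U(\tau_1)$. The other entries remain independent, and each is at least $\kappa/4$ with a fixed positive probability.

W.h.p., each $k\in U(\tau_1)$ therefore has at least $m$ kernels $j\in J(\tau_1)$ with $g_{jk}\ge\kappa/4$. Fewer than $m$ matches occur after $\tau_1$, so one of these kernels stays free. It follows that $k$ is learned by time $(4/\kappa)/(\kappa/2)=8/\kappa^2$. Now apply (C.5). ∎

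### C.6 Proof of Theorem 3

Work on the event in (C.5), and write $U=U(T)$. Since $\mathbf E\|x_a\|_4^4=3/(d+2)$, we have $\|x_a\|_4=o(1)$ with test probability $1-o(1)$. In that case, in both $z$ and $z_a$, every matched kernel selects the patch of its own feature whenever that patch is present.

Such a patch is reconstructed up to an error of norm $O(d^{-3})$. A patch whose feature lies in $U$ has a reconstruction of norm $O(d^{-3})$. A kernel matched to $k$ has activation $O(\langle x_a,v_k\rangle^2+d^{-6})$ on $x_a$. The matched features are distinct and orthogonal, so the reconstruction of $x_a$ has norm $O(\|x_a\|_4^2+d^{-2})$.

Let $S'$ be $S$ without the replaced feature. With or without pooling, we obtain
$$\ell(z)=|S\cap U|+O(d^{-2}),\qquad\ell(z_a)=|S'\cap U|+1+o(1).\tag{C.13}$$
The first identity holds for every normal image. The second holds with test probability $1-o(1)$. When $U=\emptyset$, they prove part 2.

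For part 1, Theorem 1 gives $|U|=d^{1-s/\gamma+o(1)}$. All frequencies are bounded below and $P=\Theta(d)$. Hence
$$\mathbf E_{\rm test}\,\ell(z)/P=\Theta(|U|/d)=M^{-1/\gamma+o(1)}.$$

By (C.13), both scores are within 2 of $|S\cap U|$, outside an event of test probability $o(1)$. A threshold $\theta$ can then separate them only if $|S\cap U|\in[\theta-2,\theta+2]$. By Lemma D.1, this has probability $O(|U|^{-1/2})=o(1)$, uniformly in $\theta$. ∎

## D Technical Lemmas

We use Platonov's local limit theorem, as stated in Pitman (1997). If $Z$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $v>0$, then
$$\sup_{m\in\mathbb Z}\left|\sqrt v\,\mathbf P[Z=m]-\frac{e^{-(m-\mu)^2/(2v)}}{\sqrt{2\pi}}\right|\le\frac K{\sqrt v}\tag{D.1}$$
for an absolute constant $K$.

**Lemma D.1.** *Under Assumption 2.1, put $b_1=b_2=1$ and $\Lambda(B)=\sum_{l\in B}\lambda_l$. Uniformly over $B\subseteq\{3,\dots,d\}$ with $|B|\le\log^2d$, and over $k\notin B$,*
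$$\mathbf P[S\cap B=\emptyset]=(1+o(1))e^{-\Lambda(B)},\qquad \mathbf P[k\in S,\ S\cap B=\emptyset]=(1+o(1))b_ke^{-\Lambda(B)}.$$
*For every $U\subseteq[d]$ with $1\le|U|\le d/2$, we also have $\max_m\mathbf P[|S\cap U|=m]=O(|U|^{-1/2})$.*

*Proof.* Let $Z$ be the sum of the unconditioned Bernoulli variables in Assumption 2.1. It has mean $P-2$ and variance $v=\Theta(d)$. By (D.1), $\mathbf P[Z=P-2]=(1+o(1))(2\pi v)^{-1/2}$.

Prescribe the values of at most $\log^2d+1$ variables. The sum of the others has variance $(1+o(1))v$, and the value it must take is within $O(\log^2d)$ of its mean. By (D.1), that value also has probability $(1+o(1))(2\pi v)^{-1/2}$. Bayes' rule gives the first two formulas.

For the last bound, we may assume $|U|\ge3$. Split $Z$ into its independent parts inside and outside $U$. By (D.1), their largest point probabilities are $O(|U|^{-1/2})$ and $O(d^{-1/2})$. Multiplying these and dividing by $\mathbf P[Z=P-2]=\Theta(d^{-1/2})$ proves the claim. ∎
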